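# Sampling Algorithms for Survivable Network Design with Correlated Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *survivable network design problem* (SNDP) asks for a cheapest subgraph of an undirected graph that has $r$ edge-disjoint paths between $u$ and $v$ for every demand $(u,v,r)$. For the online and stochastic versions in general graphs, the published guarantees either grow linearly with the largest requirement $k$ or provide fewer paths than requested.

We remove both losses in the stochastic setting, even when demands are arbitrarily correlated. A *request* is any set of demands revealed together. Given sample access to a distribution over requests and an integer $m$, we buy a backbone whose expected cost is within a polylogarithmic factor of the expected optimum for $m$ requests. A fresh request is then served exactly, at an expected extra cost of a polylog$/m$ fraction of that optimum.

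This gives randomized $O(\log^{23}N)$-approximation algorithms for two-stage stochastic SNDP with an arbitrary scenario distribution and for demand-robust SNDP with listed scenarios, both with a uniform inflation factor. It also gives $O(\log^{23}N)$-competitive online algorithms when whole requests arrive in random order, i.i.d., or in the prophet model. Here $N$ is the size of the graph plus the inflation factor, the number of scenarios, or the number of requests, respectively. All algorithms run in time polynomial in $N$. We do not settle the fully adversarial online problem.

**Keywords and phrases** survivable network design, stochastic optimization, online, uncrossing

## 1 Introduction

Let $G=(V,E)$ be an undirected multigraph with costs $c:E\to\mathbb{Q}^{\ge0}$, and let $n=|V|$. A *demand* $(u,v,r)$ is satisfied by an edge set that contains $r$ edge-disjoint $u$–$v$ paths. In the *survivable network design problem* (SNDP), we look for a cheapest edge set that satisfies a given set of demands. Each edge can be bought only once. We write $k$ for the largest requirement. Jain [15] (Combinatorica'01) gave a 2-approximation for every $k$.

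Much less is known when the demands are uncertain. Gupta, Krishnaswamy, and Ravi [10] (SIAM'12) gave an $\tilde O(k\log^3 n)$-competitive online algorithm. They obtained the same factor for the two-stage stochastic problem with independent demands, and a constant factor on complete metric graphs. Whether the factor $k$ is necessary has been asked since [10, 17].

Later work avoids this factor by lowering the requirements. Dehghani, Ehsani, Hajiaghayi, Liaghat, and Seddighin [4] (ICALP'18) showed that a greedy algorithm is polylogarithmically competitive if it provides a $1/(2+\epsilon)$ fraction of each requirement. Hajiaghayi and Seddighin [13] (arXiv'26) raised the fraction to $1/(1+\epsilon)$, with a ratio proportional to $1/\epsilon$.

Dehghani et al. also showed that randomness in the input can restore exact connectivity. They buy a *backbone* for a sample of demands and attach each real demand to it. This is constant competitive when demands arrive singly, share an endpoint, and have the same requirement. We drop all three assumptions. A *request* is an arbitrary set of demands that are revealed together and are satisfied by $G$. We consider two settings.

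**Two-Stage Setting:** we buy some edges now, then a request is revealed, and we complete the solution at prices inflated by a factor $\lambda\ge1$. In the *stochastic* version, the request comes from a distribution that we can sample, and we minimize the expected cost. In the *demand-robust* version [5], it comes from a given list, and we minimize the worst-case cost.

**Online Setting:** requests arrive over time, and each must be satisfied on arrival by irrevocable purchases. In the *random-order* model, an adversary chooses the requests and they are permuted uniformly. In the *unknown i.i.d.* model, they are drawn from one hidden distribution. In the *prophet* model, they are drawn independently from distributions $\mathcal D_1,\dots,\mathcal D_T$ that we can sample in advance. We compare the expected cost with the expected offline optimum.

Correlation is a real obstacle. The demands of one request may share edges with each other and with no sampled request, so they cannot be charged one at a time. Even for $k=1$, a constant factor for arbitrary scenarios required the separate work of Gupta and Kumar [11] (STOC'09).

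### 1.1 Our Results and Techniques

For a distribution $\mathcal D$ over requests, let $\mathrm{opt}_m$ be the expected cost of a cheapest edge set that satisfies $m$ independent samples. Our main result is the following.

▶ **Theorem 1.** *Let $m\ge1$ and $N=|V|+|E|+m$. There is a randomized algorithm that draws $O(m\log^5N)$ samples from $\mathcal D$ and outputs an edge set $H$ and a rule $R\mapsto Y(R)$. For every request $R$, the set $H\cup Y(R)$ satisfies $R$. Moreover,*
$$\mathbb E[c(H)]\le O(\log^{22}N)\,\mathrm{opt}_m,\qquad \mathbb E[c(Y(R))]\le O(\log^{17}N)\,\frac{\mathrm{opt}_m}{m},$$
*where $R\sim\mathcal D$ is independent of the algorithm. Both the algorithm and the rule run in time polynomial in $N$.*

We have not optimized the exponents. To our knowledge, no published result for exact connectivity in general graphs avoids a factor linear in $k$ in any of the applications below.

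#### 1.1.1 Two-Stage SNDP

▶ **Theorem 2.** *Two-stage stochastic SNDP with an arbitrary sampleable distribution and inflation factor $\lambda$ has a randomized $O(\log^{22}N)$-approximation, where $N=|V|+|E|+\lceil\lambda\rceil$. Demand-robust SNDP with $q$ listed requests and a common inflation factor has a randomized $O(\log^{23}N)$-approximation, where $N=|V|+|E|+q$. Both run in time polynomial in $N$.*

#### 1.1.2 Online Stochastic SNDP

▶ **Theorem 3.** *Online SNDP with $T$ requests has randomized polynomial-time $O(\log^{23}N)$-competitive algorithms in the random-order, unknown i.i.d., and prophet models, where $N=|V|+|E|+T$. In the first two models, $T$ need not be known.*

In contrast, the classic greedy algorithm is $\Omega(n)$-competitive in these models already for $k=2$ (Lemma 14).

#### 1.1.3 Overview of the Proof

We lower the deficiencies of violated cuts in small steps. A cut is allowed a deficiency that grows with the square root of the number of *marked* vertices inside it, and each step shrinks this allowance slightly.

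Since the allowance is increasing and strictly concave, two nearly tight cuts with about the same number of marked vertices have almost equal or almost disjoint marked sets. This holds even for cuts of different requests. The cuts therefore fall into clusters, and each cluster can be sorted approximately by a tournament.

Now fix a solution $F$ for some sampled requests. Suppose that $F$ leaves two cuts of a cluster nearly tight. Then it can serve a sampled request with a cut between them only by using edges in the space between them. There are only quasi-polynomially many such intervals. Hence an interval that is expensive for many fresh requests is also expensive for a sampled one, and we can charge it to $F$.

### 1.2 Further Related Work

Sampling a backbone and augmenting it is the method of Gupta, Pál, Ravi, and Sinha [12] (STOC'04). Garg, Gupta, Leonardi, and Sankowski [7] (SODA'08) applied it online. For single-source connectivity, Chekuri and Korula [1] (ICALP'09) bounded the augmentation costs by packing paths between terminals. Lemma 12 plays this role for us. It combines the theorem of Lovász [16] and Cherkassky [2] with the isolating cuts of Dahlhaus et al. [3].

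Treating the most deficient cuts first is due to Goemans et al. [8] (SODA'94). Lemma 6 uses the residual-graph description of cuts of Picard and Queyranne [18]. Lemma 10 is a double-sampling argument, as in the theory of $\epsilon$-nets [14]. Averaging the distributions of the prophet model comes from [4].

For adversarial arrivals, Garg, Hommelsheim, and Lindermayr [6] (arXiv'26) give an optimal $O(\log n)$ ratio when a fixed $k$-edge-connected graph is augmented by one.

## 2 The Backbone Algorithm

In this section we give the algorithm and reduce Theorem 1 to a bound on the cost of one step. We may assume that $N$ exceeds a suitable constant. Put
$$L=\lceil\log_2N\rceil,\qquad \eta=\frac1{20L},\qquad \xi=\frac{\eta^2}{100},\qquad \epsilon=\frac\xi4 .$$

For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For an edge set $\Gamma$, let $d_\Gamma(S)=|\Gamma\cap\delta(S)|$. We use the standard inequalities
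$$d_\Gamma(S)+d_\Gamma(S')\ge d_\Gamma(S\cap S')+d_\Gamma(S\cup S'),\tag{1}$$
$$d_\Gamma(S)+d_\Gamma(S')\ge d_\Gamma(S\setminus S')+d_\Gamma(S'\setminus S).\tag{2}$$

A set function $p$ is *weakly supermodular* if $p(\emptyset)=p(V)=0$ and every pair $S,S'$ satisfies the reverse of (1) or the reverse of (2) with $p$ in place of $d_\Gamma$. Jain [15] proved the following for an integer-valued such $p$. If the program $\min\{c\cdot x: x(\delta(S))\ge p(S)\ \forall S,\ 0\le x\le1\}$ is feasible and has a polynomial-time separation oracle, then an integral solution of at most twice its value can be found in polynomial time. The function $f_R(S)$, the largest requirement of a demand of $R$ separated by $S$ (or zero if there is none), is weakly supermodular.

We treat a demand $\sigma=(u,v,r)$ as oriented, with *source* $u$ and *sink* $v$. Every request is assumed to contain the reverse $\bar\sigma=(v,u,r)$ of each of its demands. A *cut of $\sigma$* is a set $S$ with $u\in S$ and $v\notin S$. A cut always carries its demand as a label. Its *deficiency* in $\Gamma$ is $r-d_\Gamma(S)$.

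The algorithm maintains integers $\Delta,a\ge0$, a number $\beta>0$, and a set $Z$ of marked vertices. Write $w(S)=|S\cap Z|$. We maintain the following invariant:

> **(I)** For every request $R$, every cut $S$ of a demand of $R$ has deficiency at most $\min\{\Delta,\ a+\beta\sqrt{w(S)}\}$ in $H\cup Y(R)$.

**Algorithm 1: Backbone**

**Input:** A graph $G$, an integer $m$, and sample access to $\mathcal D$.

**Output:** A backbone $H$ and a rule $Y$.

```
 1: H = ∅, Y(R) = ∅ for all R, Δ = |E|.
 2: while Δ ≥ 1:
 3:    Z = V, a = 0, t = 20ΔL.
 4:    while Z ≠ ∅:
 5:       β = Δ.
 6:       while β > Δ/(4L√t):
 7:          Draw 2m−1 fresh requests. Let F be Jain's solution for the first m.
 8:          Add to H the set F and the sets Y(R) of all 2m−1 requests.
 9:          Extend every Y(R) by Lemma 5, then set β = (1−ε/2)β.
10:       Replace Z by a uniformly random subset of size ⌊|Z|/2⌋.
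11:       a = a + ⌊Δ/(4L)⌋.
12:       For every R that has a cut with w(S) = 0 and deficiency above a,
          add Jain's solution for R to Y(R).
13:    Δ = a.
```

The rule $Y$ is represented by the record of the run. To evaluate $Y(R)$, we replay lines 9 and 12 for $R$, using the recorded values of $H$ and of the parameters. We call one execution of lines 7–9 a *step*.

To describe line 9, let $D=\lceil4\Delta/(\epsilon\beta^2)\rceil$. The condition in line 6 gives $D=O(L^5)$. Define
$$\varphi(j)=\frac1D\sum_{i=1}^{j}\Big\lceil D(1-\epsilon)\beta\big(\sqrt i-\sqrt{i-1}\big)\Big\rceil .$$
This function is concave and nondecreasing, and
$$(1-\epsilon)\beta\sqrt j\ \le\ \varphi(j)\ \le\ (1-\epsilon)\beta\sqrt j+j/D.\tag{3}$$
Let $\Gamma=H\cup Y(R)$ after line 8. We define $\mathrm{LP}(R)$ as the minimum of $c\cdot x$ over $x\in[0,1]^{E\setminus\Gamma}$ subject to
$$x(\delta(S)\setminus\Gamma)\ \ge\ r-d_\Gamma(S)-a-\varphi(w(S))\tag{4}$$
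for every cut $S$ of every demand $(u,v,r)\in R$.

The following lemma is the core of the paper. We prove it in Sections 3 and 4.

▶ **Lemma 4.** *Suppose (I) holds before a step, and let $R\sim\mathcal D$ be fresh. Conditioned on the earlier history, $\mathbb E[\mathrm{LP}(R)]\le O(L^7)\,\mathrm{opt}_m/m$.*

▶ **Lemma 5.** *In polynomial time we can add edges of cost at most $2D\cdot\mathrm{LP}(R)$ to $Y(R)$ so that (I) holds with $(1-\epsilon/2)\beta$ in place of $\beta$.*

**Proof.** The function $\varphi(w(S))$ satisfies (1) by concavity and (2) by monotonicity. Hence
$$p(S)=D\big(f_R(S)-d_\Gamma(S)-a-\varphi(w(S))\big)$$
is integer-valued and weakly supermodular, once its values at $\emptyset$ and $V$ are raised to zero.

Replace each edge outside $\Gamma$ by $D$ copies of the same cost. The program for $p$ then has value at most $D\cdot\mathrm{LP}(R)$. Its separation problem is one submodular minimization per demand, which takes polynomial time [9]. Apply Jain's theorem and take every edge that has a chosen copy. These edges satisfy (4).

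If $\sqrt{w(S)}\ge2\Delta/\beta$, the new allowance is at least $\Delta$ and there is nothing to prove. Otherwise $w(S)/D\le(\epsilon/2)\beta\sqrt{w(S)}$, and the claim follows from (3). ◀

The next lemma shows that the repair in line 12 is rarely needed.

▶ **Lemma 6.** *Fix a request $R$ and the history before line 10, and suppose (I) holds. Then line 12 changes $Y(R)$ with probability at most $1/N$.*

**Proof.** For each demand $(u,v,r)\in R$, fix an integral maximum $u$–$v$ flow in $H\cup Y(R)$. Its value is at least $r-\Delta$. The size of a cut equals this value plus the residual capacity leaving the cut. So at most $\Delta$ residual arcs leave a cut $S$ of positive deficiency.

Delete these arcs, and let $S^\circ\subseteq S$ be the set of vertices still reachable from $u$. Only deleted arcs leave $S^\circ$, so its deficiency is at least that of $S$. There are at most $N^3$ distinct demands. Thus there are at most $N^3(2|E|+1)^\Delta\le N^{3+2\Delta}$ possible sets $S^\circ$.

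Suppose the deficiency of $S$ exceeds the new value of $a$. Deficiencies are integers and $\beta\sqrt t\le\Delta/(4L)$, so (I) shows that $S^\circ$ has more than $t$ marked vertices before line 10. All of them become unmarked with probability at most $(2/3)^t\le N^{-11\Delta}$. A union bound over the sets $S^\circ$ completes the proof. ◀

**Proof of Theorem 1.** Whenever line 5 is reached, all deficiencies are at most $\Delta$, and those of cuts with $w(S)=0$ are at most $a$. The latter is vacuous when $Z=V$ and is enforced by line 12 afterwards. So (I) holds with $\beta=\Delta$, and Lemma 5 preserves it.

The set $Z$ becomes empty after at most $2L$ halvings. At that point all deficiencies are at most $a\le\Delta/2$, which justifies line 13. Therefore the outer loop runs $O(L)$ times, and at the end every request $R$ is satisfied by $H\cup Y(R)$.

The innermost loop runs $O(L/\epsilon)=O(L^3)$ times per halving. Hence there are $O(L^5)$ steps in total. By Lemmas 4 and 5, each step adds $O(L^{12})\,\mathrm{opt}_m/m$ to the expected cost of $Y(R)$ for a fresh $R$. By Lemma 6, each execution of line 12 adds at most $2\,\mathrm{opt}_1/N\le2\,\mathrm{opt}_m/m$. So $\mathbb E[c(Y(R))]=O(L^{17})\,\mathrm{opt}_m/m$ at all times.

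The requests in line 7 are fresh. Thus each step adds at most $2\,\mathrm{opt}_m+2m\cdot O(L^{17})\,\mathrm{opt}_m/m$ to the expected cost of $H$. Summing over the steps gives the bound on $H$. ◀

## 3 The Structure of Tight Cuts

In this section and the next, we fix one step and the history before it. Let $\mathcal A$ consist of its first $m$ samples. Let $\mathcal B$ consist of the other $m-1$ samples and the fresh request. With $H$ and $Y$ as they are before the step, put
$$K=H\cup\bigcup_{R\in\mathcal A\cup\mathcal B}Y(R).$$
From now on, all demands belong to these $2m$ requests. Nothing in this section depends on $F$.

For $\Gamma\supseteq K$, the *slack* of a cut $S$ of $(u,v,r)$ is
$$\mathrm{sl}_\Gamma(S)=d_\Gamma(S)+a+\beta\sqrt{w(S)}-r .$$
By (I), slacks are nonnegative. We omit the subscript when $\Gamma=K$.

Let $S$ be a cut of $\sigma=(u,v,r)$ and $S'$ a cut of $\sigma'=(u',v',r')$. We write $S\preceq S'$ if $u\in S'$ and $v'\notin S$. In this case $S\cap S'$ is a cut of $\sigma$ and $S\cup S'$ is a cut of $\sigma'$. By (1) and concavity,
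$$\mathrm{sl}_\Gamma(S\cap S')+\mathrm{sl}_\Gamma(S\cup S')\le\mathrm{sl}_\Gamma(S)+\mathrm{sl}_\Gamma(S').\tag{5}$$
Two cuts are *comparable* if $S\preceq S'$ or $S'\preceq S$. Cuts of the same demand are always comparable. The relation $\preceq$ need not be transitive.

A *scale* is a number $\tau=(1+\epsilon)^i\le n$ with $i\ge0$ an integer. There are $O(L^3)$ scales. Fix one, and let $\mu=\beta\sqrt\tau$. A cut $S$ is *tight in $\Gamma$* if
$$|w(S)-\tau|\le\xi\tau\qquad\text{and}\qquad\mathrm{sl}_\Gamma(S)\le\xi\mu .$$
"Tight" alone means tight in $K$. A cut that is tight in some $\Gamma\supseteq K$ is tight.

We need two inequalities for cuts with $w(S),w(S')\le2\tau$.

First, suppose the cuts are comparable. The part of (5) that comes from the square root has a gap of
$$\beta\int_0^{w(S\setminus S')}\!\!\int_0^{w(S'\setminus S)}\frac{dy\,dy'}{4\,(w(S\cap S')+y+y')^{3/2}} .$$
Since $w(S\cup S')\le4\tau$ and slacks are nonnegative, we get
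$$w(S\setminus S')\cdot w(S'\setminus S)\le32\tau^2\,\frac{\mathrm{sl}(S)+\mathrm{sl}(S')}{\mu}.\tag{6}$$

Second, suppose $S\setminus S'$ and $S'\setminus S$ are cuts of two demands whose requirements sum to at least $r+r'-\gamma$. Removing $S\cap S'$ lowers each of the two square roots by at least $w(S\cap S')/(2\sqrt{2\tau})$. So (2) gives
$$w(S\cap S')\le2\tau\,\frac{\mathrm{sl}(S)+\mathrm{sl}(S')+\gamma}{\mu}.\tag{7}$$

▶ **Lemma 7.** *Let $S,S'$ be tight. If they are comparable, then $w(S\setminus S')\le\eta\tau$ and $w(S'\setminus S)\le\eta\tau$. Otherwise $w(S\cap S')\le\eta\tau$.*

**Proof.** In the comparable case, (6) bounds the smaller of the two quantities by $0.8\eta\tau$, and they differ by at most $2\xi\tau$.

If the cuts are not comparable, then up to exchanging them one of the following holds.

- $u\notin S'$ and $u'\notin S$. The two differences are cuts of $\sigma$ and $\sigma'$.
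- $v\in S'$ and $v'\in S$. The two differences are cuts of $\bar\sigma'$ and $\bar\sigma$.
- $u\notin S'$, $v\in S'$, $u'\in S$, and $v'\notin S$. The two differences are cuts of $\sigma$ and $\bar\sigma$. Moreover, $S$ is also a cut of $\sigma'$, so $r'\le r+\xi\mu$.

In each case (7) applies with $\gamma=\xi\mu$ and gives $w(S\cap S')\le6\xi\tau$. ◀

Two tight cuts that are comparable with a common tight cut share at least $(1-\xi-2\eta)\tau>\eta\tau$ marked vertices. Hence comparability is an equivalence relation on tight cuts. We call its classes *clusters*.

▶ **Lemma 8.** *Let $S$ be tight. Apart from its own cluster, at most one cluster contains a cut whose source lies in $S$.*

**Proof.** Let $S'$ be such a cut. Then $u'\in S$, and since the cuts are not comparable, $v\in S'$.

Suppose $v'\notin S$. Then $u\notin S'$, so $S'$ is also a cut of $\bar\sigma$, and $r\le r'+\xi\mu$. Hence $S$, viewed as a cut of $\sigma'$, has slack at most $2\xi\mu$. With this label it is comparable with $S'$. But each of the two differences has at least $\tau/2$ marked vertices, which contradicts (6).

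So $v'\in S$. By (2), the set $S'\setminus S$ is a cut of $\bar\sigma$ with slack at most $2\xi\mu$. It has at least $(1-\xi-\eta)\tau$ marked vertices. Two different clusters would give two such cuts of $\bar\sigma$ that share at most $\eta\tau$ marked vertices. This again contradicts (6). ◀

The *lower side* of a tight cut $P$ is the family of tight cuts $S$ with $S\preceq P$. Its *upper side* is the family of tight cuts $S$ with $P\preceq S$. There may be exponentially many tight cuts, but there are few sides.

▶ **Lemma 9.** *There are at most $N^5$ distinct sides.*

**Proof.** Fix a demand $(u_0,v_0,r_0)$. The lower side of its tight cut $P$ is determined by $P\cap U$, where $U$ is the set of sources of tight cuts that avoid $v_0$. We show that the sets $P\cap U$ are nested.

Otherwise, there are tight cuts $P_1,P_2$ of this demand and tight cuts $S,S'$ that avoid $v_0$, with $u\in P_1\setminus P_2$ and $u'\in P_2\setminus P_1$. Then $S\preceq P_1$ and $S'\preceq P_2$. By (5), the sets $X=S\cap P_1$ and $X'=S'\cap P_2$ are cuts of $\sigma$ and $\sigma'$ with slack at most $2\xi\mu$ each. The differences $X\setminus X'$ and $X'\setminus X$ are also cuts of $\sigma$ and $\sigma'$. So (7) gives $w(X\cap X')\le8\xi\tau$. But Lemma 7 gives $w(X\cap X')\ge(1-\xi-3\eta)\tau$, a contradiction.

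Similarly, the upper side of $P$ is determined by $P\cap U'$, where $U'$ is the set of sinks of tight cuts that contain $u_0$. Suppose tight cuts $S,S'$ contain $u_0$, with $v\in P_1\setminus P_2$ and $v'\in P_2\setminus P_1$. Then $X=S\cup P_2$ and $X'=S'\cup P_1$ are cuts of $\sigma$ and $\sigma'$. Each has slack at most $2\xi\mu$ and at most $2\tau$ marked vertices. Their differences are cuts of $\bar\sigma'$ and $\bar\sigma$, and both sets contain $P_1\cap P_2$. This contradicts (7).

So each of the at most $N^3$ demands contributes at most $2(n+1)$ sides. ◀

A *range* is an intersection of at least one and at most $8L$ sides. The *price* of a range for a request $R$ is the least cost of an edge set $J$ such that no cut in the range whose demand belongs to $R$ is tight in $K\cup J$.

▶ **Lemma 10.** *There is $\kappa=O(L^2)$ such that the following holds with probability at least $1-1/m$, conditioned on the collection $\mathcal A\cup\mathcal B$. For every scale, range, and number $y$, if the price is at least $y$ for $\kappa$ requests of $\mathcal B$, then it is at least $y$ for some request of $\mathcal A$.*

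**Proof.** The collection determines $K$, the ranges, and the prices, and $\mathcal A$ is a uniformly random half of it. For a fixed range, the $\kappa$ requests of largest price all fall in $\mathcal B$ with probability at most $2^{-\kappa}$. By Lemma 9, there are $2^{O(L^2)}$ ranges over all scales. Take a union bound. ◀

## 4 Bounding the Cost of a Step

For every $R\in\mathcal B$, define $\mathrm{LP}(R)$ by (4) with $\Gamma=K\cup F$. For the fresh request this agrees with the earlier definition. Let $OPT$ be an optimal solution for all $2m$ requests. We will show that, under the event of Lemma 10,
$$\sum_{R\in\mathcal B}\mathrm{LP}(R)\le O(L^7)\,\big(c(F)+c(OPT)\big).\tag{8}$$

The proof has three ingredients. The first distributes $\mathrm{LP}(R)$ over cuts. The second assigns disjoint vertex sets to different clusters. The third bounds the price of a range by the cost of a small part of $F$.

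▶ **Lemma 11.** *For each $R\in\mathcal B$, we can give positive weights to at most $|E|$ cuts of its demands so that:*

1. *the weights sum to at least $\mathrm{LP}(R)$;*
2. *each weighted cut has $\mathrm{sl}_{K\cup F}(S)<\epsilon\beta\sqrt{w(S)}$, and hence $w(S)\ge1$;*
3. *if a vector $x$ with entries in $[0,1]$ satisfies (4) for some of these cuts, then $c\cdot x$ is at least their total weight.*

**Proof.** Let $p_S$ be the right side of (4). Take a basic optimal dual solution, with values $y_S$ on the cuts. At most $|E|$ of them are positive. For $e\notin K\cup F$, let $\ell_e=\sum_{S:e\in\delta(S)}y_S$ and $\theta_e=(\ell_e-c_e)^+/\ell_e$, with $\theta_e=0$ if $\ell_e=0$. Then
$$\mathrm{LP}(R)=\sum_Sy_Sp_S-\sum_e(\ell_e-c_e)^+=\sum_Sy_S\Big(p_S-\sum_{e\in\delta(S)\setminus(K\cup F)}\theta_e\Big).$$
Use the positive terms of the last sum as the weights. This gives (1) of the lemma. A weighted cut has $p_S>0$, which together with (3) gives the second claim.

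If $x$ satisfies (4) for $S$, the weight of $S$ is at most $y_S\sum_{e\in\delta(S)\setminus(K\cup F)}x_e(1-\theta_e)$, since $x_e\le1$. Summing over such cuts gives at most $\sum_ex_e\ell_e(1-\theta_e)\le c\cdot x$. ◀

▶ **Lemma 12.** *Let $\Gamma$ be an edge set, and let $T_1,\dots,T_q$ be disjoint nonempty vertex sets. There are disjoint sets $X_i\supseteq T_i$ and vectors $x_i\in[0,1]^\Gamma$ with $\sum_ic\cdot x_i\le4c(\Gamma)$ such that every $S$ avoiding $\bigcup_{j\ne i}T_j$ satisfies*
$$d_\Gamma(S\cap X_i)\le x_i(\delta(S))\le d_\Gamma(S).$$

**Proof.** If $q=1$, take $X_1=V$ and $x_1=\mathbf 1$. Otherwise let $X_i$ be the inclusion-minimal minimum cut in $\Gamma$ that contains $T_i$ and avoids the other sets. By (2), these cuts are disjoint.

The theorem of Lovász [16] and Cherkassky [2] gives a fractional packing of paths in $\Gamma$, with unit edge capacities, with the following properties. Each path joins two different sets $T_j$. For every $i$, the paths that end in $T_i$ have total value $d_\Gamma(X_i)$. These paths therefore cross $\delta(X_i)$ exactly once each and saturate all its edges in $\Gamma$.

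Let $x_i$ be $1$ on the edges of $\Gamma$ with an end in $X_i$, and let it equal the load of these paths elsewhere. An edge touches at most two sets $X_i$, and a path has two ends. This gives the cost bound.

An edge of $\Gamma$ that leaves $S\cap X_i$ either leaves $S$ or enters $S\setminus X_i$. In the second case, it carries one unit of paths that continue outside $X_i$ and must leave $S$. This proves the first inequality. The second is immediate. ◀

Call $P_0,\dots,P_h$, with $h<8L$, a *pivot sequence* if each $P_i$ is tight in $K\cup F$ and has a chosen side that contains all later $P_j$. Its range is the intersection of the chosen sides. Its *cell* is the set of vertices that lie inside every $P_i$ whose lower side is chosen and outside every $P_i$ whose upper side is chosen. For a vertex set $C$, let $F[C]$ be the set of edges of $F$ with an end in $C$.

▶ **Lemma 13.** *If a pivot sequence has cell $C$, then the price of its range is at most $c(F[C])$ for every request of $\mathcal A$.*

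**Proof.** Let $\Gamma=K\cup F[C]$. Suppose a cut $S$ in the range is tight in $\Gamma$, and its demand $\sigma$ belongs to a request of $\mathcal A$.

Starting from $S$, process the pivots in the order $P_h,\dots,P_0$. Intersect the current set with $P_i$ if its lower side is chosen, and take the union otherwise. The current set always remains a cut of $\sigma$. Call the final set $S^*$.

Just before $P_i$ is processed, the current set lies between the intersection and the union of $S,P_{i+1},\dots,P_h$. All of these belong to the chosen side of $P_i$. So the current set avoids the sink of $P_i$ in the lower case, and contains its source in the upper case. Thus (5) applies every time, and
$$\mathrm{sl}_\Gamma(S^*)\le\mathrm{sl}_\Gamma(S)+\sum_i\mathrm{sl}_\Gamma(P_i).$$

For a vertex outside $C$, membership in $S^*$ depends only on which pivots contain it. An edge of $F\setminus\Gamma$ has both ends outside $C$. So if it crosses $S^*$, it crosses some pivot. Therefore
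$$\mathrm{sl}_{K\cup F}(S^*)\le\mathrm{sl}_\Gamma(S)+\sum_i\mathrm{sl}_{K\cup F}(P_i)\le(8L+1)\xi\mu<\mu/2 .$$

On the other hand, $S^*\supseteq S\cap\bigcap_iP_i$. By Lemma 7, $w(S^*)\ge(1-\xi-8L\eta)\tau\ge\tau/4$. Since $F$ satisfies $\sigma$, we get $\mathrm{sl}_{K\cup F}(S^*)\ge\beta\sqrt{w(S^*)}\ge\mu/2$, a contradiction. ◀

We now combine the three ingredients.

**Proof of Lemma 4.** Assume the event of Lemma 10. Fix a scale $\tau$, and consider the weighted cuts of all requests of $\mathcal B$ with $\tau\le w(S)<(1+\epsilon)\tau$. Their slack in $K\cup F$ is at most $2\epsilon\mu$, so they are tight. We show that their total weight is $O(L^4)(c(F)+c(OPT))$. Summing over the scales then gives (8).

*Separating the clusters.* Select each cluster independently with probability $1/2$. Keep a weighted cut if its cluster is selected and the exceptional cluster of Lemma 8, if there is one, is not. Some outcome keeps at least a quarter of the weight. Fix this outcome, and let $W$ be the kept weight. We may assume $W>0$.

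Index the clusters that have kept cuts by $i$. Let $T_i$ be the set of sources of the kept cuts in cluster $i$. Each of these cuts avoids every $T_j$ with $j\ne i$. In particular, the sets $T_i$ are disjoint. We apply Lemma 12 twice.

- With $\Gamma=OPT$, we obtain vectors $x_i$. A kept cut $S$ of cluster $i$ still separates its demand after intersection with any superset of $T_i$. So $x_i(\delta(S))\ge r$, and $x_i$ satisfies (4) for $S$. By Lemma 11, each request has kept weight at most $c\cdot x_i$ in cluster $i$.
- With $\Gamma=K\cup F$, we obtain disjoint sets $X_i$. For a kept cut $S$ of cluster $i$, the set $\hat S=S\cap X_i$ is a cut of the same demand, and $d_{K\cup F}(\hat S)\le d_{K\cup F}(S)$. Its slack is nonnegative, so $w(\hat S)\ge(1-2\epsilon)^2\tau\ge(1-\xi)\tau$. Hence $\hat S$ is tight in $K\cup F$. Since $T_i\subseteq X_i$, a relation $S\preceq S'$ between kept cuts of cluster $i$ remains true if either cut, or both, is trimmed in this way.

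*Sorting a cluster.* Let $\omega=W/(2m|E|)$. Replace each kept cut of weight $y$ by $\lfloor y/\omega\rfloor$ copies, called *items*. Each item belongs to the request that its weight came from. There are between $W/(2\omega)$ and $N^2$ items.

Any two items of cluster $i$ are comparable, so we can fix a tournament on them in which $S\to S'$ implies $S\preceq S'$. Some item $S_0$, together with its in-neighbors, accounts for at least half of them. These $n_i$ items form the root of a binary tree.

Let $Q=100\kappa L$. Consider a node with $j>Q$ items. At most $2j/5+1$ of them have in-degree below $j/5$ within the node, and the same holds for out-degrees. So some item has at least $j/5$ in-neighbors and at least $j/5$ out-neighbors. Make it the *splitter* of the node, and let these two sets be the children. Nodes with at most $Q$ items are leaves. The tree has depth at most $7L$.

Each node $I$ defines a pivot sequence. It starts with $\hat S_0$, with its lower side chosen. It continues with the trimmed splitters of the proper ancestors of $I$, each with the side that leads to $I$. The range of this sequence contains the items of $I$. Its cell $C_I$ lies in $X_i$, and different nodes at the same depth have disjoint cells.

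*Counting the items.* Say that a request is *heavy* at a node $I$ if it owns at least $|I|/Q$ of its items. Follow each item down from the root, and assign it to the first node where its request is heavy. Every request present in a leaf is heavy there, so only splitters can remain unassigned. There are at most $7Ln_i/Q$ splitters.

At most $Q$ requests are heavy at the root. Hence at most $Q\,(c\cdot x_i)/\omega$ items are assigned to it.

Let $I$ be another node. A request with items assigned to $I$ is not heavy at the parent, so it owns at most $5|I|/Q$ items of $I$. If there are fewer than $\kappa$ such requests, then at most $5\kappa|I|/Q$ items are assigned to $I$.

Otherwise, $\kappa$ requests of $\mathcal B$ each have weight at least $\omega|I|/Q$ on cuts in the range of $I$. If such a cut is not tight in $K\cup J$, its slack there exceeds $\xi\mu\ge\epsilon\beta\sqrt{w(S)}$, and so $J$ satisfies (4) for it. By Lemma 11, the price of the range is at least $\omega|I|/Q$ for each of these requests. Lemma 10 gives a request of $\mathcal A$ with the same lower bound. Then Lemma 13 gives $|I|\le Q\,c(F[C_I])/\omega$.

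Adding up the cases,
$$n_i\le\frac{7L(1+5\kappa)}{Q}\,n_i+\frac Q\omega\Big(c\cdot x_i+\sum_{I\ne\text{root}}c(F[C_I])\Big).$$
The first term is at most $n_i/2$. At each depth, the cells are disjoint over all clusters, so an edge of $F$ is counted at most twice. Therefore
$$W\le4\omega\sum_in_i\le8Q\big(4c(OPT)+14L\,c(F)\big)=O(L^4)\big(c(F)+c(OPT)\big).$$
This proves (8).

*Taking expectations.* The left side of (8) is always at most $m\,c(OPT)$. The event of Lemma 10 fails with conditional probability at most $1/m$. Moreover, $\mathbb E[c(F)]\le2\,\mathrm{opt}_m$ and $\mathbb E[c(OPT)]\le2\,\mathrm{opt}_m$. So the left side of (8) has expectation $O(L^7)\,\mathrm{opt}_m$. The $m$ requests of $\mathcal B$ play symmetric roles in $K\cup F$, and so the fresh request accounts for a $1/m$ fraction of this expectation. ◀

## 5 Two-Stage and Online SNDP

In this section we derive the applications from Theorem 1.

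**Proof of Theorem 2.** Let $z^*$ be the optimal two-stage cost, and let $m=\lceil\lambda\rceil$. Any $m$ requests are satisfied by the optimal first stage together with their second stages. So $\mathrm{opt}_m\le2z^*$ in the stochastic version. In the robust version, the same holds for every distribution on the list.

For the stochastic version, buy $H$ in the first stage and $Y(R)$ in the second. The expected cost is $O(\log^{22}N)\,z^*$.

For the robust version, suppose first that $\lambda\ge q$. Then Jain's solution for the whole list costs at most $2z^*$.

Otherwise $m\le q$, and we proceed in rounds. Apply Theorem 1 to the uniform distribution on the remaining requests, and add $H$ to the first stage. Then remove the half of them, rounded up, with the smallest $c(Y(R))$, and use $Y(R)$ as their second stage. Each removed request has $c(Y(R))$ at most twice the average. Thus a round contributes $O(\log^{22}N)\,z^*$ to the expected objective. There are at most $\log_2q+1$ rounds. ◀

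**Proof of Theorem 3.** In the prophet model, apply Theorem 1 with $m=T$ to the average of $\mathcal D_1,\dots,\mathcal D_T$. Buy $H$ at the start and $Y(R)$ when $R$ arrives. The expected cost is $O(\log^{22}N)\,\mathrm{opt}_T$.

A sample from the average distribution is obtained by choosing a uniform index $i$ and sampling from $\mathcal D_i$. Among $T$ samples, the largest multiplicity of an index is $O(\log N)$ in expectation. Given the indices, we can split the samples into that many groups, each with distinct indices. The expected optimum of a group is at most the expected offline optimum. This gives the ratio $O(\log^{23}N)$.

In the random-order model, serve the first request by Jain's algorithm. For each power of two $M$, we handle the arrivals $M+1,\dots,2M$ with a backbone that is built when arrival $M+1$ occurs.

We generate its samples from the first $M$ arrivals as follows. Suppose $i$ distinct arrivals have been used so far. With probability $i/(M+1)$, repeat a uniformly random one of them. Otherwise use arrival $i+1$. Choose $m=\Omega(M/\log^5N)$ so that at most $M/2$ samples are needed. If $M$ is too small for this, then $M=O(\log^5N)$, and we serve these arrivals separately by Jain's algorithm.

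Fix an arrival $j\in(M,2M]$, and condition on the unordered collection formed by the first $M$ arrivals and arrival $j$. The generated samples are independent and uniform on this collection. For this distribution, $\mathrm{opt}_m$ is at most the offline optimum $z^*$. Given the samples, arrival $j$ is uniform among the unused members, which form at least half of the collection. So its expected cost is at most twice the bound of Theorem 1, which is $O(\log^{22}N)\,z^*/M$.

Including its backbone, each value of $M$ therefore costs $O(\log^{22}N)\,z^*$ in expectation. There are $O(\log N)$ such values. Finally, an i.i.d. sequence is in random order once we condition on its multiset of requests. ◀

We close by showing that the classic greedy algorithm, which buys a cheapest augmentation for each arrival, cannot be used here. The instance is a variant of the one in [4, Lemma 14] that works for every order.

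▶ **Lemma 14.** *The classic greedy algorithm has competitive ratio $\Omega(n)$ in all three online models, even if each request is a single demand with requirement 2.*

**Proof.** Take a path $v_1,\dots,v_n$ of edges of cost $0$. Add a parallel copy of each edge at cost $1$, and an edge $v_1v_n$ of cost $2$. The demands are $(v_i,v_{i+1},2)$ for $1\le i<n$. The path and the edge $v_1v_n$ satisfy all of them at cost $2$. Greedy pays $1$ for each distinct demand, in any order. A random order of all the demands contains $n-1$ distinct ones, and $n$ uniform samples contain $\Omega(n)$ in expectation. ◀
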